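# The Price of Depth in Composing Classes with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathollah Pour and Ashtiani proposed controlling the capacity of a composition of function classes by inserting Gaussian noise between them. We determine how much this can achieve. Suppose that $T$ classes each have log uniform covering number at most $R^2/\epsilon^2$ and are composed with noise of scale $\sigma\le\min\{R,1\}$. We construct an example whose expected output shatters $\widetilde\Omega(T^{4/3}R^2/\sigma^2)$ points with constant margin, so capacity is not additive under noisy composition. We also prove a matching upper bound, with no assumption of continuity and no dependence on the dimensions. The worst-case Rademacher complexity is therefore $\widetilde\Theta(T^{2/3}R/(\sigma\sqrt m))$. The original analysis gives $T^{3/2}$ in place of $T^{2/3}$, and it requires a stronger kind of cover.

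## 1 Introduction

Let $\mathcal F_1,\dots,\mathcal F_T$ be classes of functions between Euclidean spaces. Choose one function from each class, apply them in order, and add Gaussian noise of scale $\sigma$ after each. If every class has small capacity, how many samples are needed to learn the expected output?

Without noise, the composition of even two small classes can have unbounded capacity. Fathollah Pour and Ashtiani (2022) showed that noise can prevent this. They cover each noisy layer in total variation and add the errors using the data processing inequality. All layers after the first need a cover that works for random inputs (their Remark 19). For general classes, they obtain it from a *global* cover, meaning one in the supremum norm.

Consider layers whose log covering numbers are at most $R^2/\epsilon^2$. This is the rate of norm-bounded linear maps on bounded inputs. Giving each layer an error of $\epsilon/T$, their Theorems 17 and 22 and Lemma 18 lead to a log covering number of order $T^3R^2/(\sigma\epsilon)^2$. Adding squared errors, as Wei and Ma (2020) do in a related setting, would replace $T^3$ by $T^2$. One might hope for $T$, so that each module pays only for itself.

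For uniform covering numbers, we show that the answer is $T^{4/3}$ up to logarithmic factors.

The exponent comes from variations much smaller than the noise. Informally, take $R=\sigma$, so that a layer can hold $1/\delta^2$ bits in a signal of amplitude $\delta\sigma$. The rest of the network can use about a $\delta$ fraction of these bits, or $T/\delta$ in total. One pass through these layers also produces about $T\delta^2$ bits of evidence about their contents. That evidence multiplies the storage of later layers from $T$ bits to $T\cdot T\delta^2$. The two quantities agree at $\delta=T^{-1/3}$. The same balance appears in both of our proofs.

**Contributions and Organization.**

- Section 3 defines capacity and noisy composition.
- Section 4 constructs the example with $T^{4/3}$ growth (Theorem 4).
- Section 5 gives three tools for covering noisy computations.
- Section 6 gives the matching upper bound from uniform covers alone (Theorem 11). It also shows that global covers do give linear growth (Corollary 13), so the two kinds of cover compose differently.

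Complete proofs are in the appendices.

## 2 Related work

The closest work is Fathollah Pour and Ashtiani (2022), whose model we use. Their later paper (2023) treats noisy recurrent networks, and its lower bound concerns networks without noise. He and Goldfeld (2024) apply strong data processing inequalities to algorithm-dependent generalization bounds for noisy networks.

For deterministic compositions, the bounds of Maurer (2016) and Bartlett et al. (2017) require Lipschitz layers. Wei and Ma (2020) cover the all-layer margin using global covers of the layers, and obtain a log covering number of $(\sum_iR_i)^2/\epsilon^2$. We are not aware of an earlier superlinear lower bound or subquadratic upper bound on the depth dependence for general noisy compositions.

Our example adapts the indexing trick of Ben-David and Blais (2020), which builds on Gavinsky et al. (2019). There, a string weakly correlated with a hidden string is used as an address in a table. We additionally need the class of tables to have small covering numbers, which we arrange by list decoding.

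The upper bound also uses known ideas. Lemma 8 extends the compression argument of Moran and Yehudayoff (2016); see Hanneke et al. (2019) for real-valued classes. Lemma 9 samples scales at random, in the spirit of Rhee and Glynn (2015). Lemma 10 rests on the comparison with erasure channels of Samorodnitsky (2016) and Polyanskiy and Wu (2017). We bound information by covers as in Yang and Barron (1999), and pay for samples by their information as in Jain and Zhang (2009).

## 3 Notations and background

**Notation.** We write $|\cdot|$ for the Euclidean norm and for cardinality. The letters $C,c$ denote positive absolute constants that may change between occurrences. All functions are Borel. For a sequence $S=(z_1,\dots,z_n)$, with repetitions allowed, let $\|f\|_S^2=\frac1n\sum_l|f(z_l)|^2$.

**Definition 1 (Capacity).** The uniform covering number $N_U(\epsilon,\mathcal F,n)$ is the supremum, over sequences $S$ of length $n$, of the least number of closed $\|\cdot\|_S$-balls of radius $\epsilon$ that cover $\mathcal F$. We write $\operatorname{cap}(\mathcal F)\le R$ if
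$$\ln N_U(\epsilon,\mathcal F,n)\le R^2/\epsilon^2\qquad\text{for all }\epsilon>0\text{ and all }n.$$

Requiring the centers to lie in $\mathcal F$ changes $R$ by a factor of at most two.

**Definition 2 (Noisy composition).** Let $\mathcal F_i$ consist of functions $\mathbb R^{p_{i-1}}\to\mathbb R^{p_i}$, with $\mathcal F_T$ taking values in $[-1,1]$. For $f_i\in\mathcal F_i$, set
$$Z_0=x,\qquad Z_i=f_i(Z_{i-1})+\sigma N_i,$$
where the $N_i$ are independent standard Gaussian vectors. The noisy composition $\mathcal H$ is the class of all functions $h(x)=\mathbb E Z_T=\mathbb E f_T(Z_{T-1})$.

**Definition 3 (Shattering).** A real-valued class $\epsilon$-shatters $z_1,\dots,z_j$ if there are levels $c_l$ such that, for every $\xi\in\{\pm1\}^j$, some member $f$ satisfies $\xi_l(f(z_l)-c_l)\ge\epsilon$ for all $l$. The largest such $j$ is denoted by $\operatorname{fat}_\epsilon$.

The worst-case Rademacher complexity is $\mathfrak R_m(\mathcal H)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_j\xi_jh(x_j)$, where the $\xi_j$ are independent uniform signs.

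## 4 A lower bound for noisy compositions

The following theorem limits every general bound on noisy compositions. The proofs for this section are in Appendix B.

**Theorem 4 (Capacity is not additive).** There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$, $0<\sigma\le1$ and $r\ge1$. There are finite classes $\mathcal F_1,\dots,\mathcal F_T$, with outputs in $[-1,1]^{p_i}$ and $\operatorname{cap}(\mathcal F_i)\le\sigma r$, whose noisy composition satisfies
$$\operatorname{fat}_{1/2}(\mathcal H)\ge \frac{c\,T^{4/3}r^2}{\ln^2(Tr)}.$$
All shattering levels can be taken to be zero.

To store a labeling $y\in\{\pm1\}^M$, we use about half of the layers as *probes*. On input $x\in[M]$, probe $i$ emits a faint copy of a bit $a_i^y(x)$. The signs of the noisy copies form a string $u$ that is weakly correlated with these bits. The other layers are *verifiers*, which release $y_x$ only when they see this correlation.

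Few labelings can pass this test at many different inputs, and this keeps the class of verifiers small. The next lemma supplies a suitable code.

**Lemma 5 (The code).** Let $M\ge t\ge27$ be integers, $B=t^{1/3}$ and $k=\lceil100M/B\rceil$. There are a multiset $A\subseteq\{\pm1\}^M$ with $\ln|A|\le CM/B^2$, and elements $a_1^y,\dots,a_t^y\in A$ for each $y\in\{\pm1\}^M$, such that the functions
$$\Gamma_y(x,u)=\frac1{B^2}\sum_{i=1}^ta_i^y(x)u_i,\qquad x\in[M],\ u\in\{\pm1\}^t,$$
satisfy the following.

(a) For any $k$ points $(x_l,u_l)$ with distinct $x_l$, fewer than $3M$ labelings $y$ have $\Gamma_y(x_l,u_l)\ge1/4$ for all $l$.

(b) For $0<\epsilon\le1$, we have $\operatorname{fat}_\epsilon(\{\Gamma_y\})\le25M/(\epsilon^2B)$.

**Lemma 6 (Verifiers have small capacity).** Let $\psi(s)=\min\{1,\max\{0,4s-1\}\}$ and $v_y(x,u)=y_x\,\psi(\Gamma_y(x,u))$. The class $\mathcal V=\{v_y\}$ satisfies $\operatorname{cap}(\mathcal V)^2\le CM\ln^2(M)/B$.

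Probes have amplitude about $\sigma/B$, and verifiers have amplitude about $\sigma/\sqrt t$. Both then have squared capacity $\widetilde O(\sigma^2M/t^{4/3})$, which gives Theorem 4.

## 5 Covering noisy programs

For the upper bound we divide each layer into several steps, one per scale, and share the noise among them. The proofs for this section are in Appendix C.

**Definition 7 (Program).** On input $x$, a program draws finitely many variables $Y_1,Y_2,\dots$ in order. Step $a$ draws $Y_a$ from a Markov kernel applied to $(x,Y_{<a})$. The output is a function of $(x,Y)$ with values in $[-1,1]$. Step $a$ is *Gaussian*, with drift $d_a$ and scale $s_a$, if $Y_a=d_a(x,Y_{<a})+s_aN_a$. It has *strength* at most $b_a$ if $|d_a|\le b_as_a$ everywhere.

The first lemma uses a sample to write a function as a sum of uniformly small increments, with a remainder that is small on average.

**Lemma 8 (From a uniform cover to global increments).** Let $\mathcal F$ be finite with $\operatorname{cap}(\mathcal F)\le R$, and fix $f_0\in\mathcal F$. Let $n\ge2$, $K=\lceil\log_4n\rceil$ and $\Lambda=C\ln^2(2n)$. Each sequence $S$ of $n$ points determines sets of functions $\Delta_1(S),\dots,\Delta_K(S)$. It also determines, for each $f\in\mathcal F$, a function $f^S=f_0+\sum_kd_k$ with $d_k\in\Delta_k(S)$. These satisfy:

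(a) $\sup|d|\le9R2^{-k}$ for $d\in\Delta_k(S)$, and $\ln|\Delta_k(S)|\le\Lambda4^k$;

(b) $\mathbb E_{S\sim\mu^n}\int|f-f^S|^2d\mu\le CK\Lambda R^2/n$ for every $f$ and every probability measure $\mu$;

(c) $\sup|f-f^S|\le12R$ and $\operatorname{cap}(\{f-f^S:f\in\mathcal F\})\le C\sqrt\Lambda R$.

The second lemma shows that a step of strength $b$ can be replaced by pure noise, except with probability proportional to $b$.

**Lemma 9 (Discarding weak steps).** Let $q\ge2$ and $0<\rho\le1/(20\sqrt q)$. Let $J$ be a set of Gaussian steps of a program $\mathcal P$, with strength bounds $0<b_a\le\rho/2$. Form $\omega\subseteq J$ by including each $a$ independently with probability $b_a/\rho$.

There is a program $\mathcal P_\omega$ in which steps outside $J$ are unchanged, steps in $J\setminus\omega$ have zero drift, and the kernel of each $a\in\omega$ is determined by $d_a,s_a,b_a,\rho$. For every input $x$:

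(a) the law of $Y$ under $\mathcal P_\omega$, averaged over $\omega$, is within $|J|e^{-q}$ in total variation of its law under $\mathcal P$;

(b) the mean output $h_\omega(x)$ of $\mathcal P_\omega$ has $\operatorname{Var}_\omega h_\omega(x)\le2\rho^2$.

When the possible drifts are listed in advance, the cost of a step is quadratic in its strength, and the costs add.

**Lemma 10 (Composing steps with listed drifts).** Consider a family of programs that differ only in the drifts of certain Gaussian steps. Suppose that the drift of each such step $a$ ranges over a finite set $\Delta_a$, with strength at most $b_a$. The class of mean outputs has squared capacity at most $C\sum_ab_a^2\ln|\Delta_a|$.

## 6 Uniform covering numbers for deep compositions

We now match Theorem 4. The proofs for this section are in Appendix D.

**Theorem 11 (Composing classes with bounded uniform covers).** Let $0<\sigma\le1$ and $\operatorname{cap}(\mathcal F_i)\le\sigma r_i$, where $r_i\ge1$. Write $\mathbf r=(r_1,\dots,r_T)$. For every $0<\epsilon\le1$ and every $m$,
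$$\ln N_U(\epsilon,\mathcal H,m)\le\left(2+\ln\frac{\|\mathbf r\|_1}{\epsilon}\right)^{C}\frac{\|\mathbf r\|_1^{2/3}\|\mathbf r\|_2^{4/3}}{\epsilon^2}.$$

When every $r_i$ equals $r$, the numerator is $T^{4/3}r^2$.

The proof identifies an unknown network from two batches of its own runs. A small first batch separates each layer into coarse increments and a remainder. We discard most of the coarse increments by Lemma 9 and reveal the rest. Runs of the resulting program carry little further information, so we can afford a much larger second batch. That batch lists the possible remainders, and Lemma 10 covers them.

**Corollary 12 (The optimal dependence on depth).** Let $T\ge T_0$, $0<\sigma\le\min\{R,1\}$ and $m\ge T^{4/3}R^2/\sigma^2$. Up to factors polylogarithmic in $m$, the supremum of $\mathfrak R_m(\mathcal H)$ over noisy compositions of $T$ classes of capacity at most $R$ is
$$\frac{T^{2/3}R}{\sigma\sqrt m}.$$

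With global covers, neither batch is needed.

**Corollary 13 (Global covers are additive).** In Theorem 11, suppose that the bounds $(\sigma r_i/\epsilon)^2$ hold for log covering numbers in the supremum norm. Then
$$\ln N_U(\epsilon,\mathcal H,m)\le C\,\frac{\|\mathbf r\|_2^2}{\epsilon^2}\ln^2\frac{2\|\mathbf r\|_2}{\epsilon}.$$

**Limitations and Future Work.** The classes in Theorem 4 come from a random code and are not sigmoid layers. The theorem limits general composition bounds, and particular architectures may do better. We have not optimized the logarithmic factors, and we do not claim that Theorem 11 is tight for unequal capacities. The optimal exponent for entropy rates other than $\epsilon^{-2}$ is left open.

## A Miscellaneous facts

Besides textbook inequalities of probability and information theory, we use the following results.

**(F1)** (Mendelson and Vershynin, 2003.) If $\mathcal F$ takes values in $[-1,1]$ and $0<\epsilon<1$, then $\ln N_U(\epsilon,\mathcal F,n)\le C\operatorname{fat}_{c\epsilon}(\mathcal F)\ln(2/\epsilon)$ for every $n$.

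**(F2)** (Sudakov.) If $V\subseteq\mathbb R^m$ has Euclidean $\tau$-covering number $N$ and $\xi$ is standard Gaussian, then $\tau\sqrt{\ln N}\le C\,\mathbb E\sup_{v\in V}\langle\xi,v\rangle$.

**(F3)** (Dudley.) If $\mathcal H$ takes values in $[-1,1]$, then
$$\mathfrak R_m(\mathcal H)\le \frac C{\sqrt m}\Big(1+\int_{1/\sqrt m}^1\sqrt{\ln N_U(\epsilon,\mathcal H,m)}\,d\epsilon\Big).$$

**(F4)** (Chain rule.) Suppose that two programs differ only in the drifts $d_a,d_a'$ of Gaussian steps. The relative entropy of their laws is $\sum_a\mathbb E|d_a-d_a'|^2/(2s_a^2)$, with the expectation under the first program. By Pinsker's inequality, the squared difference of their mean outputs is at most twice this sum.

Let $\gamma_u=\mathcal N(u,I)$, and let $L_u(w)=\exp(\langle u,w\rangle-|u|^2/2)$ be its density with respect to $\gamma_0$. Norms of functions of $w$ are taken under $\gamma_0$.

**Lemma 14 (Gaussian estimates).**

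(a) If $q\ge2$ and $q|u|^2\le1$, then $\|L_u-1\|_q\le6\sqrt q\,|u|$.

(b) Let $V$ take finitely many values, let $|u(V)|\le b$, and let $N\sim\gamma_0$ be independent of $(\xi,V)$. Then $I(\xi;u(V)+N)\le\min\{1,500b^2\}\,I(\xi;V)$.

*Proof.* (a) We have $L_u-1=\int_0^1\langle u,w-\tau u\rangle L_{\tau u}\,d\tau$. The two factors have $2q$-norms at most $(\sqrt{2q}+1)|u|$ and $e^{(2q-1)|u|^2/2}\le e$. Apply Hölder's inequality.

(b) By data processing we may assume $500b^2<1$. Let $P,Q$ be laws of $V$, and let $\bar p,\bar q$ be the resulting densities of $u(V)+N$ with respect to $\gamma_0$. Then $\bar p-\bar q=\sum_v(P(v)-Q(v))(L_{u(v)}-1)$, so (a) gives $\|\bar p-\bar q\|_4\le12b\|P-Q\|_1$. Convexity gives $\int\bar q^{-2}d\gamma_0\le e^{3b^2}$. By Cauchy–Schwarz and Pinsker,
$$\mathrm{KL}(\bar p\|\bar q)\le\int\frac{(\bar p-\bar q)^2}{\bar q}d\gamma_0\le144b^2e^{3b^2/2}\|P-Q\|_1^2\le500b^2\,\mathrm{KL}(P\|Q).$$
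Take $P$ to be the law of $V$ given $\xi$ and $Q$ its marginal law, and average over $\xi$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 5

Set $\eta=e^{-k/(4B)}/t$ and draw $\lceil4M/\eta^2\rceil$ uniform vectors from $\{\pm1\}^M$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{M+1}e^{-2M}>0$, every nonempty product of distinct coordinates has empirical mean at most $\eta$ in absolute value. Fix such vectors, and let $A$ consist of them and their negatives. The bound on products still holds, and each coordinate now has mean zero. Since $M/B^2\ge M^{1/3}$, we have $\ln|A|\le CM/B^2$.

Choose all $a_i^y$ independently and uniformly from $A$. Fix a sequence $z_l=(x_l,u_l)$, $l\le j$, of length $j\le M$. We define two ways for a labeling to be bad for this sequence.

**First kind.** Suppose $j=k$ and the $x_l$ are distinct. Call $y$ bad if $\sum_l\Gamma_y(z_l)\ge k/4$. Let $\lambda=1/(4B)$. Expanding $\prod_l(\cosh\lambda+u_{l,i}a(x_l)\sinh\lambda)$ gives
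$$\mathbb E_{a\in A}\exp\Big(\lambda\sum_lu_{l,i}a(x_l)\Big)\le\cosh^k\lambda+\eta e^{\lambda k}\le e^{\lambda^2k/2}(1+1/t).$$
By independence over $i$, the probability that $y$ is bad is at most
$$\exp\big(-\lambda B^2k/4+t\lambda^2k/2+1\big)=e^{1-Bk/32}\le e^{-2M}.$$

**Second kind.** For any sequence, let $\lambda=\sqrt{M/(tj)}$. For $\xi\in\{\pm1\}^j$, put
$$\varphi(\xi)=\sum_{i=1}^t\ln\mathbb E_{a\in A}\exp\Big(\lambda\sum_l\xi_lu_{l,i}a(x_l)\Big).$$
Jensen's inequality gives both $\varphi\ge0$ and $\mathbb E_\xi\varphi\le t\lambda^2j/2=M/2$. Thus at least three quarters of the patterns $\xi$ are *regular*, meaning $\varphi(\xi)\le2M$. Call $y$ bad if some regular $\xi$ satisfies
$$\sum_l\xi_l\Gamma_y(z_l)\ge5\sqrt{jM/B}.$$
For one regular $\xi$, this has probability at most $\exp(-5\lambda B^2\sqrt{jM/B}+2M)=e^{-3M}$. Hence $y$ is bad with probability at most $e^{-2M}$.

**Fixing the code.** For a fixed sequence and kind, different labelings are bad independently. The probability of at least $3M$ bad labelings is therefore at most $(2^Me^{-2M})^{3M}\le e^{-3M^2}$. There are at most $M(M2^t)^M\le e^{2M^2}$ sequences. So some choice of the $a_i^y$ has fewer than $3M$ bad labelings for every sequence and each kind. This gives (a).

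For (b), suppose that $z_1,\dots,z_j$ are $\epsilon$-shattered with levels $c_l$. Different patterns need different labelings, so $j\le M$. At least $2^{j-2}$ patterns are regular and have $\sum_l\xi_lc_l\ge0$. Their labelings satisfy $\sum_l\xi_l\Gamma_y(z_l)\ge\epsilon j$. If $j>25M/(\epsilon^2B)$, all these labelings are bad of the second kind, so $2^{j-2}<3M$. This is impossible because $j>25M^{2/3}$. ∎

### B.2 Proof of Lemma 6

Suppose that $\mathcal V$ $\epsilon$-shatters $z_1,\dots,z_j$, where $0<\epsilon\le1$. Again $j\le M$. Choose one labeling for each of the $2^j$ patterns. Call $x$ *active* for $y$ if some $z_l=(x,u_l)$ has $\Gamma_y(z_l)>1/4$.

By Lemma 5(a), at most $j^k\cdot3M$ labelings have $k$ or more active inputs. Group the other labelings by their set of active inputs and their values on that set. There are at most $(2M+1)^k$ groups.

Within a group, $v_y(z_l)=s_l\psi(\Gamma_y(z_l))$ for signs $s_l$ that do not depend on $y$. Suppose that the patterns of a group realize all sign vectors on a set of indices. Then $\{\psi\circ\Gamma_y\}$ $\epsilon$-shatters the corresponding points. Since $\psi$ is nondecreasing and $4$-Lipschitz, $\{\Gamma_y\}$ $(\epsilon/4)$-shatters them. By Lemma 5(b), there are at most $d=400M/(\epsilon^2B)$ such points.

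The Sauer–Shelah lemma bounds the size of each group by $(M+1)^d$. Therefore
$$2^j\le3M^{k+1}+(2M+1)^k(M+1)^d,$$
which gives $\operatorname{fat}_\epsilon(\mathcal V)\le CM\ln(M)/(\epsilon^2B)$.

For $B^{-1/2}\le\epsilon<1$, the covering bound follows from (F1). For smaller $\epsilon$, use $\ln|\mathcal V|\le M\le M/(\epsilon^2B)$. For $\epsilon\ge1$, one ball centered at zero suffices. ∎

### B.3 Proof of Theorem 4

Let $t=\lfloor(T-1)/2\rfloor$, $B=t^{1/3}$ and $M=\lfloor c_0r^2t^{4/3}/\ln^2(rt)\rfloor$, where $c_0$ is a small absolute constant. Choose $T_0$ so that $B\ge40$ and $M\ge t$ for all $r\ge1$. Take the code from Lemma 5.

**Memory.** The output of each layer before the last consists of a memory block and one signal coordinate. The memory block lists bits in $\{\pm1\}$, each repeated $w$ times. The first layer rounds its real input to some $x\in[M]$ and stores its binary expansion.

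Each later layer reads every stored bit as the sign of the sum of its noisy copies. It also reads the sign of the incoming signal, and it stores all these bits in its own memory block. Invalid expansions are read as $x=1$. These operations are the same for all members of a class.

Since $\sigma\le1$, a stored bit is misread with probability at most $e^{-w/2}$. Choose $w$ so that the probability of any misreading is at most $1/10$. We may then analyze the network with perfect memory and add $1/10$ to its error probability.

**Signals.** Let $\Phi$ be the standard normal distribution function, and recall that $2\Phi(s)-1\ge s/2$ on $[0,1]$. Define $\alpha$ by $2\Phi(\alpha)-1=1/B$, so that $\alpha\le2/B$.

- For $i\le t$, the class $\mathcal F_i$ is indexed by $a\in A$ and has signal $\sigma\alpha\,a(x)$. Let $u_i$ be the sign of this signal after noise.
- For $t<i<T$, the class $\mathcal F_i$ is indexed by $y\in\{\pm1\}^M$ and has signal $20\sigma t^{-1/2}v_y(x,u)$.
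- The class $\mathcal F_T$ contains one function. It returns the majority of the signs of the noisy signals from layers $t+1,\dots,T-1$.

All output coordinates lie in $[-1,1]$.

**Capacities.** A class of the first type has at most $|A|$ members, all within $\sigma\alpha$ of one function. Its squared capacity is at most $\sigma^2\alpha^2\ln|A|\le C\sigma^2M/B^4$. A class of the second type varies only through a scaled member of $\mathcal V$ composed with a fixed map. By Lemma 6, its squared capacity is at most $C\sigma^2M\ln^2(M)/B^4$. Since $B^4=t^{4/3}$ and $\ln M\le2\ln(rt)$, both bounds are at most $\sigma^2r^2$ when $c_0$ is small.

**Shattering.** Given $y$, use $a_i^y$ in layer $i\le t$, and use $y$ in layers $t+1,\dots,T-1$. On input $x$, the $u_i$ are independent with means $a_i^y(x)/B$. Thus $\Gamma_y(x,u)$ has mean $1$ and variance at most $1/B$. With probability at least $1-4/B$ it is at least $1/2$, and then $v_y(x,u)=y_x$.

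Given such a $u$, the majority is taken over at least $t$ independent signs, each with correlation at least $10/\sqrt t$ with $y_x$. By Chebyshev's inequality it errs with probability at most $1/100$. The total error probability is at most $1/10+4/B+1/100<1/4$. Hence $y_xh(x)\ge1/2$ for every $x\in[M]$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 8

Let $\delta_k=3R2^{-k}$. At radius $3R/2$, the log covering number is at most $4/9<\ln2$. Applying this to one-point sequences shows that $|f-f_0|\le\delta_0$ everywhere. Put $f^{(0)}=f_0$.

Fix $k\ge1$, and set $\delta=\delta_k/96$, $H=R^2/\delta^2=1024\cdot4^k$ and $n_0=512H$. For each sequence $U$ of $n_0$ points, fix a $2\delta$-cover $\mathcal C(U)\subseteq\mathcal F$ in $\|\cdot\|_U$ of size at most $e^H$. All choices below are from finite sets, so taking the first valid choice makes them measurable.

**A weak approximation.** Fix $f$ and a probability measure $\nu$ on the entries of $S$. The functions $\phi_{f'}=\min\{1,|f'-f|/(32\delta)\}$, for $f'\in\mathcal F$, have log uniform covering number at most $H$ at radius $1/32$. Symmetrization and the finite-class Rademacher bound give
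$$\mathbb E_{U\sim\nu^{n_0}}\max_{f'}\Big(\int\phi_{f'}d\nu-\frac1{n_0}\sum_{z\in U}\phi_{f'}(z)\Big)\le2\Big(\frac1{32}+\sqrt{\frac{2H}{n_0}}\Big)=\frac3{16}.$$
Choose $U$ for which the maximum is at most $3/16$, and choose $f'\in\mathcal C(U)$ with $\|f'-f\|_U\le2\delta$. The mean of $\phi_{f'}$ on $U$ is at most $1/16$. Hence $\nu(|f'-f|\ge32\delta)\le1/4$.

**Approximation on all of $S$.** Consider the union of the covers $\mathcal C(U)$ over sequences $U$ drawn from $S$. By the minimax theorem, there is a distribution on this union whose draw is within $32\delta$ of $f$ at each entry of $S$ with probability at least $3/4$. Take $v=\lceil8\ln(2n)\rceil$ independent draws. By Hoeffding's inequality and a union bound, for some outcome, more than half of the draws are within $32\delta$ of $f$ at every entry.

For any $z$, let $f^{(k)}(z)$ be the first of these $v$ function values that is within $64\delta$ of more than half of them. If none qualifies, use the first value. Two majorities intersect, so $|f^{(k)}-f|\le96\delta=\delta_k$ on $S$.

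**Approximation outside $S$.** The function $f^{(k)}$ is described by $n_0v$ indices into $S$ and $v$ indices into covers. For a suitable constant in $\Lambda$, both $n_0v$ and the logarithm of the number of descriptions are at most $\Lambda4^k/2$.

A fixed description defines a function that is independent of the unused entries of $S$. If $n_0v\le n/2$, a union bound over descriptions gives
$$\Pr\big[\mu(|f^{(k)}-f|>\delta_k)>\tau\big]\le\exp(\Lambda4^k/2-\tau n/2).$$
Integrating over $\tau$,
$$\mathbb E\,\mu(|f^{(k)}-f|>\delta_k)\le2\Lambda4^k/n.\tag{C.1}$$
If $n_0v>n/2$, then (C.1) holds because its right side exceeds one.

**The increments.** Let $d_k$ be the pointwise projection of $f^{(k)}-f^{(k-1)}$ onto the ball of radius $3\delta_k$. Let $\Delta_k(S)$ consist of all functions obtained this way from pairs of descriptions. This gives (a).

Fix $z$. If $|f^{(k)}(z)-f(z)|\le\delta_k$ for all $k\le K$, the projections change nothing and $|f^S(z)-f(z)|\le\delta_K$. Otherwise, let $k$ be the first failure. The earlier increments telescope, so
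$$|f^S(z)-f(z)|\le\delta_{k-1}+\sum_{l\ge k}3\delta_l\le8\delta_k.$$
Together with (C.1), this gives (b). It also gives the first claim of (c).

Finally, fix $\tau>0$ and let $k_0\ge0$ be least with $9R2^{-k_0}\le\tau$. Dropping the increments after $k_0$ changes $f^S$ by at most $\tau$. The logarithm of the number of remaining sums is at most $\sum_{1\le k\le k_0}\Lambda4^k\le C\Lambda R^2/\tau^2$. Subtracting these sums from the centers of a $\tau$-cover of $\mathcal F$ gives a $2\tau$-cover of $\{f-f^S\}$. This completes (c). ∎

### C.2 Proof of Lemma 9

Rescale so that $s_a=1$, and write $\pi=b_a/\rho\le1/2$. Fix the history before step $a$ and let $u$ be the value of its drift. Set $X=(L_u-1)/\pi$. Then
$$\mathbb EX=0,\qquad \|X\|_q\le6\sqrt q\rho\le e^{-1},\qquad\operatorname{Var}X=(e^{|u|^2}-1)/\pi^2\le2\rho^2,$$
where the middle bound is Lemma 14(a).

If $a\in\omega$, draw $Y_a$ from the probability measure $\nu$ proportional to $(1+X)_+\gamma_0$. Each step is used once, so averaging over $\omega$ gives the program with kernels $\kappa_a=(1-\pi)\gamma_0+\pi\nu$.

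(a) The negative part of $1+X$ has mean at most $\mathbb E|X|^q\le e^{-q}$. Thus $\nu$ and $(1+X)\gamma_0$ are at $L_1$ distance at most $2e^{-q}$. Since $\gamma_u=(1-\pi)\gamma_0+\pi(1+X)\gamma_0$, we get $d_{TV}(\kappa_a,\gamma_u)\le e^{-q}$. Summing over $J$ proves (a).

(b) Taking a positive part does not increase variance, and the normalizing constant of $\nu$ is at least one. Hence $\chi^2(\nu\|\gamma_0)\le2\rho^2$.

Let $G_a$ be the conditional mean output of the averaged program given $Y_{\le a}$. Reveal the indicators of $\omega$ in order. The increment at $a$ of the Doob martingale of $h_\omega(x)$ is
$$(\mathbf 1_{a\in\omega}-\pi)\;\mathbb E\Big[\int G_a\,d(\nu-\gamma_0)\ \Big|\ \text{earlier indicators}\Big],$$
where the integral is over $Y_a$. By Jensen and Cauchy–Schwarz, its second moment is at most
$$2\rho^2\pi\,\mathbb E\operatorname{Var}_{\gamma_0}G_a\le2\rho^2\,\mathbb E\operatorname{Var}_{\kappa_a}G_a.$$
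The last step uses $\kappa_a\ge(1-\pi)\gamma_0\ge\pi\gamma_0$. These expectations are under the averaged program, where $(G_a)$ is a martingale bounded by one. Therefore $\sum_a\mathbb E\operatorname{Var}_{\kappa_a}G_a\le1$, which proves (b). ∎

### C.3 Proof of Lemma 10

Fix $x_1,\dots,x_m$ and a standard Gaussian vector $\xi$. Let $d=d(\xi)$ be a choice of drifts whose mean output $h_d$ maximizes $\sum_j\xi_jh_d(x_j)$. Put $\eta_a=\min\{1,500b_a^2\}$. Using independent coins, let $V_a$ equal $d_a$ with probability $\eta_a$, and an erasure symbol otherwise. For steps that do not vary in the family, let $V_a$ be constant.

Run the selected program on $x_j$ with fresh randomness. Conditionally on $(Y_{<a},V_{>a})$, Lemma 14(b) gives
$$I(\xi_j;Y_a\mid Y_{<a},V_{>a})\le\eta_aI(\xi_j;d_a\mid Y_{<a},V_{>a})=I(\xi_j;V_a\mid Y_{<a},V_{>a}).$$
For a step that does not vary, the first and last terms are zero. In both cases,
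$$I(\xi_j;Y_{\le a},V_{>a})\le I(\xi_j;Y_{<a},V_{\ge a}).$$
Applying this from the last step to the first gives $I(\xi_j;Y)\le I(\xi_j;V)$. Since the $\xi_j$ are independent,
$$\sum_jI(\xi_j;V)\le I(\xi;V)\le\sum_a\eta_a\ln|\Delta_a|=:Q.$$

Let $O_j\in[-1,1]$ be the output on $x_j$. Under the product of the marginals, $\mathbb Ee^{\lambda\xi_jO_j}\le e^{\lambda^2/2}$. The variational formula for relative entropy then gives $\mathbb E\xi_jO_j\le\sqrt{2I(\xi_j;O_j)}$. Summing over $j$,
$$\mathbb E\max_d\sum_j\xi_jh_d(x_j)\le\sqrt{2mQ}.$$
Apply (F2) with $\tau=\epsilon\sqrt m$. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 11

Write $a\lesssim b$ if $a\le(2+\ln(\|\mathbf r\|_1/\epsilon))^Cb$. Set
$$D=\|\mathbf r\|_1^{2/3}\|\mathbf r\|_2^{4/3},\qquad n=1+\big\lceil(\|\mathbf r\|_2^4/\|\mathbf r\|_1)^{2/3}\big\rceil.$$
Since $r_i\ge1$, each of $\sqrt n\|\mathbf r\|_1$, $\|\mathbf r\|_2^4/n$ and $\|\mathbf r\|_2^2$ is at most $CD$. Also $\ln T\lesssim1$ and $\ln n\lesssim1$.

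Fix $X=(x_1,\dots,x_m)$. Let $\Theta$ be any finite set of networks whose mean outputs $h_\theta$ are pairwise more than $\epsilon$ apart in $\|\cdot\|_X$. It suffices to show $\ln|\Theta|\lesssim D/\epsilon^2$. Replace each $\mathcal F_i$ by the finite subclass used in $\Theta$, and draw $\theta=(f_1,\dots,f_T)$ uniformly from $\Theta$.

A *run* consists of a uniformly chosen entry of $X$ and the intermediate variables generated from it. It does not include the final output. We reveal variables $W_1,\dots,W_5$ that usually determine $\theta$, and we bound the information that they carry.

**Step 1: the first batch.** Let $W_1$ consist of $n$ independent runs of $\theta$. Condition on their states before layer $i$, and cover $\mathcal F_i$ at radius $\tau$ on these $n$ states. The index of a ball containing $f_i$ has entropy at most $\sigma^2r_i^2/\tau^2$. Given that index, the next $n$ states carry at most $n\tau^2/(2\sigma^2)$ information about $\theta$, by comparison with Gaussian noise around the center. Optimizing $\tau$ and summing over layers,
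$$I(\theta;W_1)\le\sqrt{2n}\,\|\mathbf r\|_1\lesssim D.\tag{D.1}$$

For $i<T$, apply Lemma 8 to $\mathcal F_i$ and the $n$ values of $Z_{i-1}$ in $W_1$. This gives
$$f_i=f_{i,0}+\sum_{k=1}^Kd_{i,k}+g_i,$$
where $g_i$ is the remainder. Given $\theta$, these $n$ values are i.i.d. with the same law as in a fresh run. So, for a fresh run,
$$\mathbb E|g_i(Z_{i-1})|^2\lesssim\sigma^2r_i^2/n.\tag{D.2}$$

Rewrite the network as a program $\mathcal P$. Layer $i<T$ has $K$ Gaussian steps with drifts $d_{i,k}(Z_{i-1})$ and scale $\sigma/\sqrt{2K}$. It has one more with drift $g_i(Z_{i-1})$ and scale $\sigma/\sqrt2$. Define $Z_i$ as $f_{i,0}(Z_{i-1})$ plus the results of these steps, and let the output be $f_T(Z_{T-1})$. The law of the $Z_i$ is unchanged. Step $(i,k)$ has strength at most $b_{i,k}=9\sqrt{2K}\,r_i2^{-k}$.

**Step 2: discarding increments.** Let $q=2+\ln(100TKn/\epsilon)$ and $\rho=\epsilon/(100\sqrt q)$. Apply Lemma 9 with $J=\{(i,k):b_{i,k}\le\rho/2\}$, drawing $\omega$ independently of $(\theta,W_1)$.

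Let $W_2$ consist of $\omega$ and all $d_{i,k}$ with $(i,k)\notin J\setminus\omega$. Each increment is revealed with probability at most $2b_{i,k}/\rho$. By Lemma 8(a) and $2^K\le2\sqrt n$,
$$I(\theta;W_2\mid W_1)\le\sum_{i,k}\frac{2b_{i,k}}\rho\Lambda4^k\lesssim\frac{\sqrt n\|\mathbf r\|_1}\epsilon\lesssim\frac D\epsilon.\tag{D.3}$$

The total variation error in Lemma 9(a) is at most $\epsilon/(100n)$. Adding variance and squared bias gives
$$\mathbb E\|h_\omega-h_\theta\|_X^2\le2\rho^2+\Big(\frac{2\epsilon}{100n}\Big)^2\le\Big(\frac\epsilon{50}\Big)^2.\tag{D.4}$$
Since $|g_i|\le12\sigma r_i$, the same total variation bound shows that (D.2) also holds for a fresh run of $\mathcal P_\omega$, averaged over $\omega$.

**Step 3: the second batch.** Let $W_3$ consist of $n'$ independent runs of $\mathcal P_\omega$, where $n'$ is chosen below. If all $g_i$ are replaced by zero, the law of a run is determined by $(W_1,W_2)$. Comparing with that law by (F4),
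$$I(\theta;W_3\mid W_1,W_2)\le n'\sum_{i<T}\frac{\mathbb E|g_i|^2}{\sigma^2}\lesssim\frac{n'\|\mathbf r\|_2^2}n.\tag{D.5}$$

By Lemma 8(c), $g_i$ lies in a finite class determined by $W_1$, of capacity at most $C\sqrt\Lambda\sigma r_i$. Apply Lemma 8 to this class and the values of $Z_{i-1}$ in $W_3$, and call the resulting approximation $g_i'$. Apply it in the same way to $\mathcal F_T$, and clip the approximation of $f_T$ to $[-1,1]$ to obtain $f_T'$.

Given $(\theta,W_1,\omega)$, the classes and target functions are fixed, and the samples are i.i.d. under $\mathcal P_\omega$. Lemma 8(b) therefore bounds the errors on a fresh run of $\mathcal P_\omega$.

Let $h'$ be the mean output of $\mathcal P_\omega$ after replacing $g_i$ by $g_i'$ and $f_T$ by $f_T'$. By (F4),
$$\mathbb E\|h'-h_\omega\|_X^2\le2\,\mathbb E|f_T-f_T'|^2+4\sum_{i<T}\frac{\mathbb E|g_i-g_i'|^2}{\sigma^2}\le\frac{C\Lambda\ln^3(2n')\,\|\mathbf r\|_2^2}{n'}.\tag{D.6}$$
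Here we used $\sigma\le1$ for the term with $f_T$. Let $n'\ge2$ be least such that the right side is at most $(\epsilon/50)^2$. Then $n'\lesssim\|\mathbf r\|_2^2/\epsilon^2$, so (D.5) is $\lesssim D/\epsilon^2$.

Let $W_4=f_T'$. By Lemma 8(a), its entropy given $W_1,W_2,W_3$ is $\lesssim n'\lesssim D/\epsilon^2$.

**Step 4: covering what remains.** Given $W_1,\dots,W_4$, the program defining $h'$ is known except for the increments of the $g_i'$. Let $K'=\lceil\log_4n'\rceil$. Split each remainder step into a known shift and $K'$ Gaussian steps of scale $\sigma/\sqrt{2K'}$, one for each increment.

The $k$th of these steps has strength $\lesssim r_i2^{-k}$, and its drift lies in a known set of log size $\lesssim4^k$. By Lemma 10, $h'$ belongs to a known class of squared capacity $\lesssim\|\mathbf r\|_2^2\le CD$. Cover this class on $X$ at radius $\epsilon/4$, and let $W_5$ be the index of a ball containing $h'$. Its conditional entropy is $\lesssim D/\epsilon^2$.

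By (D.4), (D.6) and Markov's inequality, $\|h'-h_\theta\|_X\le\epsilon/4$ with probability at least $1/2$. In that event, $\theta$ is the only member of $\Theta$ whose mean output is within $\epsilon/2$ of the center of ball $W_5$. Fano's inequality, with (D.1), (D.3), (D.5) and the two entropy bounds, gives
$$\tfrac12\ln|\Theta|\le\ln2+I(\theta;W_1,\dots,W_5)\lesssim D/\epsilon^2.\qquad∎$$

### D.2 Proof of Corollary 12

Take $r=R/\sigma$ and note that $Tr\le m$. The upper bound follows from Theorem 11 and (F3).

For the lower bound, repeat each of the $M\le m$ points shattered in Appendix B.3 exactly $\lfloor m/M\rfloor$ times, and complete the sample arbitrarily. Choose $y_x$ to be the sign of the sum of the Rademacher variables on the copies of $x$. The extra points contribute zero in expectation. Khintchine's inequality gives $\mathfrak R_m(\mathcal H)\ge c\sqrt{M/m}$. ∎

### D.3 Proof of Corollary 13

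For $i<T$ and $k\ge0$, take a supremum-norm cover of $\mathcal F_i$ with centers in $\mathcal F_i$, radius $4\sigma r_i2^{-k}$ and log size at most $4^{k-1}$. For $k=0$ it has one element. The differences between successive approximations of $f_i$ are bounded by $12\sigma r_i2^{-k}$ and range over a set of log size at most $4^k$.

Stop at $K=\lceil\log_2(16\|\mathbf r\|_2/\epsilon)\rceil$. By (F4), this changes the mean output by at most $\epsilon/4$. Replace $f_T$ by a member of an $(\epsilon/4)$-cover with centers in $\mathcal F_T$, which has log size at most $64r_T^2/\epsilon^2$.

For each such member, split the earlier layers into $K$ Gaussian steps of scale $\sigma/\sqrt K$. Lemma 10 gives squared capacity at most $CK^2\|\mathbf r\|_2^2$. Covering each of these classes at radius $\epsilon/2$ proves the claim. ∎
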